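# Optimal Deterministic Proximal Point Algorithms for Common Minimizers of Finite and Countable Families in Complete CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many resolvent evaluations a deterministic method needs, in the worst case over complete CAT(0) spaces, to minimize $m\ge2$ proper, convex and lower semi-continuous functions simultaneously. The step sizes are fixed, and a common minimizer is assumed to lie within a known distance $R$ of the starting point. For accuracy $\varepsilon^2$ in every Moreau envelope, with $\kappa=R/\varepsilon\ge5$, the answer is of order $m\kappa+\sqrt m\,\kappa^2$. It is of order $m\kappa+\kappa^2$ when the minimum values are known, and for convex feasibility problems. For countable families, we prove that errors $O(c_iR^2/n)$ for the $i$th function can be guaranteed after $n$ evaluations, for every $i$ and all $n\ge n_i$, if and only if $\sum_i c_i^{-2}<\infty$. The algorithm attaining these rates converges strongly to the nearest solution, also in the presence of countably many nonexpansive fixed point constraints.

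**Mathematics Subject Classification.** 47H09, 47H10, 65K10, 68Q25, 90C25.

**Keywords.** Proximal point algorithm, Convex feasibility problem, Countable families, Oracle complexity, CAT(0) spaces.

## 1. Introduction

Let $(X,d)$ be a complete CAT(0) space and let $f_1,f_2,\dots:X\to(-\infty,\infty]$ be proper, convex and lower semi-continuous functions with a common minimizer. The problem of finding such a point includes the convex feasibility problem, in which $f_i$ is the indicator function of a closed convex set. The basic operation is the resolvent
$$J_fx=\operatorname*{argmin}_{y\in X}\big[f(y)+d(x,y)^2\big].$$
A fixed step size $\lambda_i$ is absorbed by replacing $f_i$ with $2\lambda_if_i$.

The iteration of resolvents goes back to Martinet [15] and Rockafellar [19]. In 2013, Bačák [3] carried it over to CAT(0) spaces, where the error in the value of one function after $n$ steps is $O(1/n)$. Alternating projections and splitting methods in these spaces were studied in [4,6]. Suparatulatorn et al. [21] used Halpern's anchor [11] to obtain strong convergence for one function and one nonexpansive mapping.

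In 2018, Phuengrattana, Onjai-uea and Cholamjiak [18] treated one function together with a countable family $\{T_i\}$ of nonexpansive mappings. Their iterates converge strongly to the common solution nearest to the anchor. They assume the AKTT condition [1], which forces $\{T_i\}$ to converge, so their theorem does not apply directly to the resolvents of an arbitrary family. It also gives no estimate of the work needed to meet the individual constraints.

To measure this work, we use the optimality gap of the Moreau envelope,
$$E_f(x)=\min_{y\in X}\big[f(y)-\min f+d(x,y)^2\big].\tag{1.1}$$
If $E_f(x)\le\varepsilon^2$, then $J_fx$ is an $\varepsilon^2$-minimizer of $f$ within distance $\varepsilon$ of $x$. For the indicator function of a set $C$, we have $E_f(x)=d(x,C)^2$.

Suppose that a solution lies within distance $R$ of the starting point, and put $\kappa=R/\varepsilon$. For $m$ sets, repeated projection onto the farthest set reaches accuracy $\varepsilon$ with $O(m\kappa^2)$ projections. We know of no better published bound in general CAT(0) spaces. For two nonexpansive mappings, Leuştean and Pinto [14] obtained quadratic rates of asymptotic regularity for a Halpern-type scheme.

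More is known in Euclidean spaces. For fixed $m$, Nesterov's method [17] applied to $\sum_jE_{f_j}$ needs only $O(\kappa)$ evaluations. Woodworth and Srebro [22] found the deterministic proximal complexity of minimizing an average of $m$ Lipschitz convex functions. The maximum of such functions can be minimized by a randomized method with about $m\kappa^{2/3}+\kappa^2$ first-order evaluations [2,9]. These methods depend on linear structure, and negative curvature is known to obstruct acceleration [10,12]. This leads to the following question.

**Question.** How does the cost of solving a family of minimization problems in complete CAT(0) spaces depend on the size of the family? For a countable family, which rates can be guaranteed for all members at once?

We answer both parts for deterministic methods which know $R$, counting resolvent evaluations.

1. For $m\ge2$ and $\kappa\ge5$, the worst-case cost is of order $m\kappa+\kappa^2$ if the minimum values are known, and of order $m\kappa+\sqrt m\,\kappa^2$ otherwise (Theorem 3.4). No logarithmic factor is lost.
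2. For countable families with unknown minimum values, bounds $E_{f_i}(x_n)=O(c_iR^2/n)$ for $n\ge n_i$ can be guaranteed exactly when $\sum_ic_i^{-2}<\infty$ (Theorem 3.6). With known minimum values one can take $c_i=1$ for every $i$ (Theorem 3.5). Thus each of countably many convex sets is eventually approached at the rate which is optimal for two.
3. These rates are attained by a sequence converging strongly to the nearest solution. Arbitrary nonexpansive mappings may be added to a consistent problem without losing strong convergence or the rates for the functions (Theorem 3.5).

The main tool is Theorem 3.1. The output of our algorithm is a geodesic average of search points. For each constraint we keep a second average, formed only from points which have passed that constraint's test. A rule involving only distances decides when the constraint must be tested again. We show that $O(\kappa)$ successful tests keep the two averages within distance $\varepsilon$, while all constraints together cause only $O(\kappa^2)$ unsuccessful tests.

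## 2. Preliminaries and Useful Lemmas

Throughout, $(X,d)$ is a complete CAT(0) space, $B(u,R)$ is a closed ball, and all functions to be minimized are proper, convex and lower semi-continuous. We write $(1-\theta)x\oplus\theta y$ for the point of $[x,y]$ at distance $\theta d(x,y)$ from $x$. Then
$$d((1-\theta)x\oplus\theta y,q)^2\le(1-\theta)d(x,q)^2+\theta d(y,q)^2-\theta(1-\theta)d(x,y)^2.\tag{2.1}$$

We use the following standard facts; see [5]. The metric is jointly convex. Trees, closed convex subsets and finite products with the $\ell^2$ metric are CAT(0) spaces. The fixed point set $F(T)$ of a nonexpansive mapping $T$ is closed and convex. The resolvent $J_f$ is nonexpansive and $F(J_f)=\operatorname{argmin}f$. Finally, the envelope $\hat f(x)=f(J_fx)+d(x,J_fx)^2$ satisfies
$$\hat f(x)+d(J_fx,q)^2\le f(q)+d(x,q)^2,\qquad\forall x,q\in X.\tag{2.2}$$

Joint convexity of the metric implies that $\hat f$ is convex. If $f$ has a minimizer, then $E_f=\hat f-\min f$. By (1.1), $\sqrt{E_f}$ is an infimum of $1$-Lipschitz functions, and is therefore $1$-Lipschitz.

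One *evaluation* of $f$ at $x$ returns $J_fx$ and $f(J_fx)$. One evaluation of a mapping $T$ returns $Tx$. A *deterministic method* knows $X$, $u$, $R$ and the required tolerances, and may perform arbitrary computations in $X$. It learns about the functions and mappings only through adaptively chosen evaluations.

**Definition 2.1.** Let $\Omega\subset X$. A *cut* at $z$ is a pair $(y,\gamma)\in X\times(0,\infty)$ such that
$$d(y,p)^2\le d(z,p)^2-\gamma,\qquad\forall p\in\Omega.$$
For $\eta>0$, an *$\eta$-test* for a set $D$ is a procedure which, given $z$, either accepts $z$ or returns a cut at $z$ with $\gamma\ge\eta$. It may accept only points of $D$.

**Lemma 2.2.** *The following statements hold.*

(i) *If $f\le v$ on $\Omega$, where $v$ is known, then one evaluation of $f$ provides an $\eta$-test for the convex set $\{\hat f\le v+\eta\}$.*

(ii) *If $T$ is nonexpansive, $\Omega\subset F(T)$ and $Tz\ne z$, then $\big(\frac12z\oplus\frac12Tz,\ \frac14d(z,Tz)^2\big)$ is a cut at $z$.*

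*Proof.* If $\hat f(z)>v+\eta$, then $(J_fz,\hat f(z)-v)$ is a cut by (2.2). Part (ii) follows from (2.1). □

The next lemma estimates all the minimum values of a finite family.

**Lemma 2.3.** *Suppose that $f_1,\dots,f_m$ have a common minimizer $p\in B(u,R)$, and let $\eta_j>0$. Numbers $v_j$ with $\min f_j\le v_j\le\min f_j+\eta_j$ can be found with at most*
$$m+2R^2\Big(\sum_j\eta_j^{-2}\Big)^{1/2}$$
*evaluations.*

*Proof.* Put $\rho_j=\eta_j/(2R)$. Starting from $u$, iterate $J_{f_1}$ until a step has length at most $\rho_1$. Continue from the resulting point with $J_{f_2}$ and $\rho_2$, and so on. By (2.2), the distance to $p$ never increases.

Let $y_0,y_1,\dots$ be the points of stage $j$, and suppose that its first $n$ steps are longer than $\rho_j$. Taking $x=q=y_{l-1}$ in (2.2) gives $f_j(y_{l-1})-f_j(y_l)\ge2\rho_j^2$ for $2\le l\le n$. Hence, for $1\le l\le n$,
$$d(y_{l-1},p)^2-d(y_l,p)^2\ge f_j(y_l)-\min f_j+\rho_j^2\ge\big(2(n-l)+1\big)\rho_j^2.$$
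These steps reduce the squared distance to $p$ by at least $n^2\rho_j^2$. So every stage ends, and the numbers $n_j$ of long steps satisfy $\sum_jn_j^2\rho_j^2\le R^2$. The Cauchy–Schwarz inequality gives the asserted bound on $\sum_j(n_j+1)$.

If the last step of stage $j$ goes from $y$ to $y'$, put $v_j=f_j(y')$. Then
$$0\le v_j-\min f_j\le d(y,p)^2-d(y',p)^2\le2R\rho_j=\eta_j.\qquad\square$$

We also need a standard asymptotic center argument.

**Lemma 2.4.** *Let $\{S_l\}$ be nonexpansive mappings on $X$ with $\Omega=\bigcap_lF(S_l)\ne\emptyset$. Suppose that $d(u,z_n)\le d(u,\Omega)$ for all $n$ and that $d(z_n,S_lz_n)\to0$ for each $l$. Then $\{z_n\}$ converges strongly to the point of $\Omega$ nearest to $u$.*

*Proof.* The function $\varphi(y)=\limsup_nd(z_n,y)^2$ is continuous and inherits the strong convexity (2.1). It therefore has a minimizer $q$, and $\varphi(y)\ge\varphi(q)+d(y,q)^2$ for all $y$; see [5,20]. Since $\varphi(S_lq)\le\varphi(q)$ for every $l$, we have $q\in\Omega$. Now
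$$\varphi(q)+d(u,q)^2\le\varphi(u)\le d(u,\Omega)^2,$$
so $\varphi(q)=0$ and $d(u,q)=d(u,\Omega)$. □

## 3. Main Results

### 3.1. The Algorithm

Let $\Omega\subset X$, $u\in X$ and $R>0$. Suppose that we have $\eta$-tests for convex sets $D_1,\dots,D_m$. We also allow an $\eta_0$-test for a further set $D_0$, which need not be convex. Except in Theorem 3.5, we take $D_0=X$ with the test that always accepts and uses no evaluation.

Given tolerances $\varepsilon_j\in(0,R]$, put $\kappa_j=R/\varepsilon_j$. Let $M$ be the least positive integer with $M\ge52\kappa_j$ for all $j$, and put
$$h_j=\frac{M}{52\kappa_j}\ge1.$$

The algorithm keeps a search point $z$ with a number $A$, an average $x$, and a counter $k$. For each $j$ it keeps an average $b_j$ and a stored pair $(w_j,A_j)$. Initially $z=x=b_j=u$, $A=0$, $k=0$, and the stored pairs are undefined.

To *apply a cut* $(y,\gamma)$, put $B=A+\gamma$ and $L=d(u,y)^2$. Let $\alpha=(L-B)/(2L)$ if $L>B$, and $\alpha=0$ otherwise. Then make the Halpern step
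$$(z,A)\leftarrow\big(\alpha u\oplus(1-\alpha)y,\ (1-\alpha)(B+\alpha L)\big).\tag{3.1}$$

With the current values of $k$, $x$ and $b_j$, define
$$G_j(y,B)=\frac k2\big(d(x,y)^2-d(b_j,y)^2\big)+h_j\big(d(x,y)^2-8B\big).$$
The index $j$ is called *due* if its stored pair is undefined, or if
$$G_j(w_j,A_j)-G_j(z,A)>\frac{h_j^2R^2}{k+1}.\tag{3.2}$$

**Algorithm A.** While $A\le R^2$ and $k<M$, perform the first applicable step below, using the least eligible index.

**(S1)** If some stored pair satisfies $d(z,w_j)^2>4(A-A_j)+R^2/M$, set
$$(z,A)\leftarrow\Big(\tfrac12z\oplus\tfrac12w_j,\ \tfrac12(A+A_j)+\tfrac14d(z,w_j)^2\Big).$$

**(S2)** If some $j$ is due, test $D_j$ at $z$. If $z$ is accepted, set $(w_j,A_j)\leftarrow(z,A)$. Otherwise apply the cut.

**(S3)** Test $D_0$ at $z$. If a cut is returned, apply it. Otherwise put $\theta=2/(k+2)$ and make the *averaging step*
$$x\leftarrow(1-\theta)x\oplus\theta z,\qquad b_j\leftarrow(1-\theta)b_j\oplus\theta w_j\quad(1\le j\le m),\qquad k\leftarrow k+1.$$

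If $A>R^2$, report failure. If $k=M$, return $x$.

**Theorem 3.1.** *Under the above assumptions, Algorithm A terminates. It makes at most*
$$3\cdot10^4\sum_{j=1}^m\kappa_j+\frac{R^2}{\eta}+1$$
*tests of $D_1,\dots,D_m$ in total, and at most $M+R^2/\eta_0+1$ tests of $D_0$. It reports failure only if $\Omega\cap B(u,R)=\emptyset$. Whenever it returns a point $x$, we have*
$$d(x,D_j)\le\varepsilon_j\qquad(1\le j\le m),$$
*and $x$ lies in the convex hull of $\{z\in D_0:d(u,z)\le d(u,\Omega)\}$.*

*Proof.* We divide the proof into four steps.

*Step 1: the search point.* We claim that $A$ never decreases and that, at all times,
$$d(u,z)^2\le A,\qquad d(z,p)^2+A\le d(u,p)^2\quad\forall p\in\Omega.\tag{3.3}$$
This holds initially.

Consider (3.1). By the definition of a cut, $d(y,p)^2\le d(u,p)^2-B$. Thus (2.1) gives
$$d(\alpha u\oplus(1-\alpha)y,p)^2\le d(u,p)^2-(1-\alpha)(B+\alpha L),$$
which is the second inequality of (3.3). If $L\le B$, the new pair is $(y,B)$ and the first inequality is clear. If $L>B$, the new value of $A$ is
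$$(1-\alpha)^2L=\frac{(L+B)^2}{4L}\ge B,$$
and this equals the new value of $d(u,z)^2$. In both cases $A$ increases by at least $\gamma$.

A stored pair is an earlier value of $(z,A)$. Hence it satisfies (3.3), and $A_j\le A$. By (2.1), step (S1) preserves (3.3). It increases $A$ by
$$\tfrac14d(z,w_j)^2-\tfrac12(A-A_j)>\frac{R^2}{4M}.$$
This proves the claim.

Consequently, (S1) occurs finitely often. The tests of $D_1,\dots,D_m$ return at most $R^2/\eta+1$ cuts, and the test of $D_0$ returns at most $R^2/\eta_0+1$ cuts. Since there are at most $M$ averaging steps, the bound on the number of tests of $D_0$ follows. The assertion about failure follows from (3.3).

The first averaging step has $\theta=1$. From then on, $b_j\in D_j$ by convexity, and $x$ lies in the stated convex hull. Moreover, the points $x,b_j,w_j$ always lie in $B(u,R)$, and so does $z$ as long as $A\le R^2$.

*Step 2: a potential for each constraint.* Fix $j$, and consider the times at which its stored pair is defined. Write $b=b_j$, $w=w_j$, $h=h_j$ and $H=hR$. Put
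$$r=\frac k2\,d(x,b),\qquad P(y)=\frac k2\big(d(x,y)^2-d(b,y)^2\big),\qquad Q(y)=d(x,y)^2.$$
For $y\in B(u,R)$, we have
$$|P(y)|\le4Rr,\qquad0\le Q(y)\le4R^2.\tag{3.4}$$
Define
$$V=r^2+hG_j(w,A_j)=r^2+hP(w)+h^2Q(w)-8h^2A_j.$$
By (3.4) and $0\le A_j\le R^2$,
$$(r-2H)^2-12H^2\le V\le r^2+4Hr+4H^2.\tag{3.5}$$

The number $V$ does not depend on $(z,A)$. It changes only at an averaging step or when the $j$th stored pair is replaced. This pair is first defined while $k=0$, and at that time $V\le4H^2$. By (3.2), every later replacement decreases $(k+1)V$ by more than $hH^2$.

*Step 3: an averaging step increases $(k+1)V$ by at most $542H^2$.* Let primes denote the values after the step, and put $\sigma=d(z,w)$. Applying (2.1) first to $x'$ and then to $b'$, we obtain
$$
\begin{aligned}
d(x',b')^2\le{}&(1-\theta)^2d(x,b)^2+\theta^2\sigma^2\\
&+\theta(1-\theta)\big[d(x,w)^2-d(b,w)^2-d(x,z)^2+d(b,z)^2\big].
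\end{aligned}\tag{3.6}
$$
We also have
$$d(x',w)^2\le(1-\theta)Q(w)+\theta\sigma^2-\theta(1-\theta)Q(z),\qquad d(b',w)=(1-\theta)d(b,w).\tag{3.7}$$

Put $t=k+2$ and $\beta=1-1/t$. Then $k/2=(1-\theta)/\theta$ and $(k+1)/2=\beta/\theta$. So (3.6) and (3.7) give
$$
\begin{aligned}
r'^2&\le\beta^2\big[r^2+P(w)-P(z)+\sigma^2\big],\\
P'(w)&\le\beta(1-\theta)\big[P(w)+Q(w)-Q(z)\big]+\beta\sigma^2.
\end{aligned}
$$
Since $t\ge2$, we have
$$\frac3{2t}\le1-\beta^2\le\frac2t,\qquad0\le1-\beta(1-\theta)\le\frac3t.$$
Together with (3.4), (3.7) and $\sigma\le2R$, this yields
$$
\begin{aligned}
r'^2-r^2&\le P(w)-P(z)+\sigma^2+\frac{16Rr-\frac32r^2}{t},\\
P'(w)-P(w)&\le Q(w)-Q(z)+\sigma^2+\frac{12Rr+12R^2}{t},\\
Q'(w)-Q(w)&\le\frac{8R^2}{t}.
\end{aligned}
$$
Multiply these inequalities by $1$, $h$ and $h^2$, and add. As $h\ge1$,
$$V'-V\le P(w)-P(z)+h\big(Q(w)-Q(z)\big)+2h\sigma^2+\frac{-\frac32r^2+28Hr+20H^2}{t}.\tag{3.8}$$

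An averaging step occurs only when neither (S1) nor (S2) applies. Thus $\sigma^2\le4(A-A_j)+R^2/M$, and $j$ is not due. The terms of (3.8) preceding the fraction therefore sum to at most
$$G_j(w,A_j)-G_j(z,A)+\frac{2hR^2}{M}\le\frac{H^2}{k+1}+\frac{2H^2}{M}\le\frac{6H^2}{t},$$
where we used $t\le2(k+1)$ and $t\le M+1\le2M$. By the upper bound in (3.5), we conclude that
$$(k+2)V'-(k+1)V=t(V'-V)+V\le-\tfrac12r^2+32Hr+30H^2\le542H^2.$$

*Step 4: conclusion.* Suppose that the $j$th stored pair has been replaced $n$ times since it was first defined. Steps 2 and 3 show that
$$-12(k+1)H^2\le(k+1)V\le(4+542k-nh)H^2.\tag{3.9}$$
Hence $n\le(16+554k)/h\le570M/h=29640\,\kappa_j$. So the test of $D_j$ accepts at most $3\cdot10^4\kappa_j$ times. Together with Step 1, this proves termination and the bound on the number of tests.

If $k=M$, then (3.9) gives $V\le542H^2$. By (3.5), $r\le(2+\sqrt{554})H\le26H$. Therefore
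$$d(x,D_j)\le d(x,b_j)=\frac{2r}{M}\le\frac{52h_jR}{M}=\varepsilon_j.\qquad\square$$

### 3.2. Finite Families

**Theorem 3.2.** *Suppose that $f_1,\dots,f_m$ have a common minimizer in $B(u,R)$. Let $\varepsilon_j\in(0,R]$ and $\kappa_j=R/\varepsilon_j$. A deterministic method finds $x$ with $E_{f_j}(x)\le\varepsilon_j^2$ for all $j$, using*
$$O\Big(\sum_j\kappa_j+\Big(\sum_j\kappa_j^4\Big)^{1/2}\Big)$$
*evaluations. If the numbers $\min f_j$ are given, then $O\big(\sum_j\kappa_j+\max_j\kappa_j^2\big)$ evaluations suffice. The implied constants are absolute.*

*Proof.* Let $\Omega$ be the set of common minimizers. If the minimum values are given, put $v_j=\min f_j$. Otherwise obtain $v_j$ from Lemma 2.3 with $\eta_j=\varepsilon_j^2/8$, at a cost of at most $m+16(\sum_j\kappa_j^4)^{1/2}$ evaluations.

Put $\eta=\min_j\varepsilon_j^2/8$ and $D_j=\{\hat f_j\le v_j+\eta\}$. Then $E_{f_j}\le\varepsilon_j^2/4$ on $D_j$. Run Algorithm A with the tests of Lemma 2.2(i) and tolerances $\varepsilon_j/2$. By Theorem 3.1, it returns a point $x$ after at most
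$$6\cdot10^4\sum_j\kappa_j+8\max_j\kappa_j^2+1$$
evaluations. Since $\sqrt{E_{f_j}}$ is $1$-Lipschitz, $\sqrt{E_{f_j}(x)}\le\varepsilon_j/2+d(x,D_j)\le\varepsilon_j$. □

We now prove lower bounds by the resisting oracle method [16]. Part (iii) adapts the construction of Woodworth and Srebro [22] to projections.

**Proposition 3.3.** *Let $R>0$. In each case below, there are a complete CAT(0) space $X$ and a point $u\in X$ with the following property. If a deterministic method uses at most $N$ evaluations and solves the stated problem for every family with a common solution in $B(u,R)$, then $N$ satisfies the stated bound.*

(i) *For $m$ functions with unknown minimum values, the requirements $E_{f_j}(x)\le\varepsilon_j^2$, with $\kappa_j=R/\varepsilon_j\ge3$, force $N\ge\frac18(\sum_j\kappa_j^4)^{1/2}$.*

(ii) *For two closed convex sets, finding a point within distance $\varepsilon$ of both, with $\kappa=R/\varepsilon\ge5$, forces $N\ge\kappa^2/64$.*

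(iii) *For $m\ge2$ closed convex sets, finding a point within distance $\varepsilon$ of all of them, with $\kappa=R/\varepsilon\ge3$, forces $N\ge m\kappa/18$.*

*Proof.* Let $\mathcal T_\rho$ be the infinite rooted binary tree with root $o$ and edges of length $\rho$. We count a vertex among its own descendants. A child $c'$ of a vertex $c$ is said to *avoid* a point $\xi$ if $c\in[\xi,c']$. At least one child of $c$ avoids any given $\xi$. In that case the geodesic from $\xi$ to any descendant of $c'$ contains the edge $[c,c']$.

(i) Put $\rho_j=4\varepsilon_j^2/R\le R/2$, $X=\prod_j\mathcal T_{\rho_j}$ and $u=(o,\dots,o)$. Given vertices $a_j\in\mathcal T_{\rho_j}$, define
$$f_j(x)=2\rho_j\big(d(x^j,a_j)-d(o,a_j)\big),$$
where $x^j$ is the $j$th coordinate of $x$. The common minimizer is $a=(a_1,\dots,a_m)$. The resolvent of $f_j$ moves $x^j$ towards $a_j$ by $\min\{\rho_j,d(x^j,a_j)\}$, and leaves the other coordinates unchanged. If $d(x^j,a_j)\ge\rho_j$, then
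$$E_{f_j}(x)=2\rho_jd(x^j,a_j)-\rho_j^2\ge\rho_jd(x^j,a_j).\tag{3.10}$$

Put $S=(\sum_j\rho_j^{-2})^{1/2}$ and $r_j=R/(2S\rho_j)$, so that $\sum_jr_j^2=R^2/4$. We maintain vertices $c_j$, initially the roots. At each of the first $\lfloor r_j/\rho_j\rfloor$ evaluations of $f_j$, replace $c_j$ by a child avoiding the $j$th coordinate of the query, and answer as if $a_j=c_j$. Both the point and the value in this answer are correct for every descendant $a_j$ of the new $c_j$. At any later evaluation of $f_j$, keep $c_j$ fixed and answer with $a_j=c_j$.

Suppose that
$$N<\sum_j\frac{r_j}{\rho_j}=\frac{RS}2=\frac18\Big(\sum_j\kappa_j^4\Big)^{1/2}.$$
Then some $f_j$ is evaluated fewer than $r_j/\rho_j$ times, so all its answers are correct for every descendant of the final $c_j$. Let $x$ be the output. Choose $a_j$ at distance $\lfloor R/(2\rho_j)\rfloor\rho_j$ below $c_j$, through a child avoiding $x^j$. For $i\ne j$, put $a_i=c_i$.

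All answers are consistent with this family, and $d(u,a)\le R/2+R/2=R$. However, $d(x^j,a_j)$ is at least $\rho_j$ and greater than $R/4$. By (3.10), $E_{f_j}(x)>\varepsilon_j^2$, a contradiction.

(ii) Put $n=\lfloor\kappa^2/8\rfloor\ge3$ and $\rho=R/n$. Let $X=\mathcal T_\rho\times[-2\varepsilon,2\varepsilon]$ and $u=(o,0)$. For a geodesic $g:[0,R]\to\mathcal T_\rho$ starting at $o$, define
$$C_\pm=\big\{\big(g(t),\pm2\varepsilon(1-t/R)\big):0\le t\le R\big\}.$$
These are geodesic segments, and they meet at distance $R$ from $u$.

Let $(\xi,s)\in X$, let $g(t_0)$ be the point of $g$ nearest to $\xi$, and put $\delta=d(\xi,g(t_0))$. The parameter $t^*$ of the projection of $(\xi,s)$ onto $C_\pm$ minimizes
$$(\delta+|t-t_0|)^2+\big(s\mp2\varepsilon(1-t/R)\big)^2$$
over $[0,R]$. For $t>t_0$, the derivative is at least $2(t-t_0)-16\varepsilon^2/R$. Hence $t^*$ depends only on $t_0,\delta,s$ and the sign, and
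$$t^*\le t_0+8\varepsilon^2/R\le t_0+\rho.$$

Suppose that $N\le n/4$. At each query, extend $g$ by one edge to a child avoiding the first coordinate of the query. At the $l$th query, this determines $\delta$ and $t_0\le(l-1)\rho$. Since $t^*\le l\rho$, the answer does not depend on the rest of $g$. Make one more such extension for the output, and complete $g$ arbitrarily. This is possible because $N+1\le n$.

For the output, $t_0\le N\rho\le R/4$. A point of $C_\pm$ within distance $\varepsilon$ of the output has parameter $t\le t_0+\varepsilon<R/2$. Its second coordinate is thus greater than $\varepsilon$ for $C_+$ and less than $-\varepsilon$ for $C_-$. So the output is not within distance $\varepsilon$ of both sets. It follows that $N>n/4\ge\kappa^2/64$.

(iii) Let $X=\ell^2$, $u=0$, $K=\lfloor\kappa/3\rfloor$ and $q=\lfloor m/2\rfloor$. Suppose that $N\le qK$. Adding dummy queries if necessary, divide the run into $K$ rounds of $q$ queries. At the end of round $l$, choose a unit vector $v_l$ orthogonal to all preceding query points and to $v_1,\dots,v_{l-1}$. Choose $v_K$ orthogonal to the output as well.

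Put $\xi_0(x)=R/\sqrt K$ and $\xi_l(x)=\langle x,v_l\rangle$ for $l\ge1$. Let $I_j$ be the set of rounds in which the $j$th set is not queried, and define
$$C_j=\{x:\xi_l(x)=\xi_{l-1}(x)\text{ for all }l\in I_j\}.$$
These affine subspaces contain the point $(R/\sqrt K)\sum_lv_l$, which has norm $R$.

Answer a query $(j,y)$ in round $l$ by projecting $y$ onto the solution set of those equations of $C_j$ whose indices are less than $l$. The answer differs from $y$ by a combination of $v_1,\dots,v_{l-1}$, so it is orthogonal to $v_l,\dots,v_K$. Since $l\notin I_j$, it satisfies all the remaining equations. It is therefore the projection of $y$ onto $C_j$.

The output $x$ has $\xi_K(x)=0$, and so $\sum_{l=1}^K(\xi_l(x)-\xi_{l-1}(x))^2\ge R^2/K^2$. Each $l$ belongs to at least $m/2$ of the sets $I_j$. Hence, with $v_0=0$, there is a $j$ such that for every $y\in C_j$,
$$\frac{R^2}{2K^2}\le\sum_{l\in I_j}\big(\xi_l(x)-\xi_{l-1}(x)\big)^2=\sum_{l\in I_j}\langle x-y,v_l-v_{l-1}\rangle^2\le4\|x-y\|^2.$$
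Thus $d(x,C_j)\ge R/(\sqrt8K)>\varepsilon$. We conclude that $N>qK\ge m\kappa/18$. □

Let $N(m,\kappa)$ be the least number of evaluations with which, in every complete CAT(0) space and for all $u$ and $R$, some deterministic method achieves
$$\max_{j\le m}E_{f_j}(x)\le(R/\kappa)^2$$
for every family with a common minimizer in $B(u,R)$. Define $N_0(m,\kappa)$ in the same way for methods which are also given the minimum values.

**Theorem 3.4.** *For $m\ge2$ and $\kappa\ge5$, we have, with absolute constants,*
$$N(m,\kappa)=\Theta\big(m\kappa+\sqrt m\,\kappa^2\big),\qquad N_0(m,\kappa)=\Theta\big(m\kappa+\kappa^2\big).$$
*The second formula remains true if only indicator functions are allowed.*

*Proof.* The upper bounds follow from Theorem 3.2 and the lower bounds from Proposition 3.3. In part (ii) of that proposition, take the remaining $m-2$ sets to be $X$. □

### 3.3. Countable Families

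**Theorem 3.5.** *Let $\{f_i\}$ be proper, convex and lower semi-continuous functions on a complete CAT(0) space $X$, and let $\{T_i\}$ be nonexpansive mappings on $X$. Suppose that*
$$\Omega=\bigcap_{i=1}^\infty\operatorname{argmin}f_i\cap\bigcap_{i=1}^\infty F(T_i)\ne\emptyset,$$
*and that $u\in X$ and $R>0$ with $R\ge d(u,\Omega)$ are given. Let $\{\pi_i\}$ and $\{c_i\}$ be positive sequences such that*

(C1) *$\sum_i\pi_i\le1$;*

(C2) *either $\sum_ic_i^{-2}\le1$, or the numbers $\min f_i$ are given and $c_i=1$ for all $i$.*

*Then a deterministic method produces points $x_n$, each after at most $n$ evaluations in total, such that*
$$E_{f_i}(x_n)\le KR^2\Big(\frac{c_i}{n}+\frac1{\pi_i^2n^2}\Big),\qquad\forall i,n\in\mathbb N,\tag{3.11}$$
*where $K$ is an absolute constant. Moreover, $\{x_n\}$ converges strongly to the point $p$ of $\Omega$ nearest to $u$.*

*Proof.* List all the mappings $T_i$ and $J_{f_i}$ in one sequence $\{S_l\}$. For $N=1,4,16,\dots$, put
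$$\varepsilon_i=R\max\Big\{\sqrt{c_i/N},\ \frac1{\pi_iN}\Big\},\qquad I_N=\{i:\varepsilon_i\le R\},$$
$$D_0^N=\big\{z:d(z,S_lz)^2\le R^2/\sqrt N\text{ for all }l\le\sqrt N\big\}.$$
The set $I_N$ is finite by (C1). By Lemma 2.2(ii), $\sqrt N$ evaluations provide an $\eta_0$-test for $D_0^N$, where $\eta_0=R^2/(4\sqrt N)$.

Run $N$ consists of the procedure in the proof of Theorem 3.2 for $\{f_i:i\in I_N\}$, with the present $\Omega$ and with $D_0=D_0^N$. If $I_N$ is empty, only (S3) is used.

For $\kappa_i=R/\varepsilon_i$, we have $\sum_i\kappa_i\le N$ and, since $c_i\ge1$, also $\kappa_i\le\sqrt N$. In the first case of (C2), $\sum_i\kappa_i^4\le N^2$. Further, $M\le104\sqrt N$, so the tests of $D_0^N$ use at most $\sqrt N(108\sqrt N+1)$ evaluations. Thus run $N$ uses at most $K_1N$ evaluations, with $K_1$ absolute.

The output $x$ of this run satisfies $E_{f_i}(x)\le\varepsilon_i^2$ for $i\in I_N$. For $i\notin I_N$,
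$$E_{f_i}(x)\le d(x,p)^2\le4R^2\le4\varepsilon_i^2.$$

Perform the runs in succession. Let $x_n$ be the output of the last run completed within $n$ evaluations, and put $x_n=u$ if there is none. In the first case, the index $N$ of that run satisfies $n<K_1(1+4+\dots+4N)<6K_1N$. In the second case, $n<K_1$ and $E_{f_i}(u)\le R^2$. In both cases (3.11) follows.

Finally, put $Z_N=D_0^N\cap B(u,d(u,\Omega))$. By Lemma 2.4, every choice of points $z_N\in Z_N$ converges to $p$. Hence $\sup_{z\in Z_N}d(z,p)\to0$. By Theorem 3.1, the output of run $N$ lies in the convex hull of $Z_N$. Since balls are convex, $x_n\to p$. □

The summability condition in (C2) is exact.

**Theorem 3.6.** *For a positive sequence $\{c_i\}$, the following statements are equivalent.*

(i) *$\sum_{i=1}^\infty c_i^{-2}<\infty$.*

(ii) *There are numbers $K>0$ and $n_1,n_2,\dots$ with the following property. For every complete CAT(0) space $X$, every $u\in X$ and every $R>0$, some deterministic method, which is not given the minimum values, produces $x_n$ after at most $n$ evaluations and guarantees*
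$$E_{f_i}(x_n)\le\frac{Kc_iR^2}{n},\qquad\forall i\in\mathbb N,\ n\ge n_i,$$
*for every family $\{f_i\}$ with a common minimizer in $B(u,R)$.*

*Proof.* Assume (i). After multiplying $\{c_i\}$ by a constant, we may suppose that $\sum_ic_i^{-2}\le1$. Apply Theorem 3.5 with every $T_i$ equal to the identity and any $\{\pi_i\}$ satisfying (C1). For $n\ge\pi_i^{-2}$, the second term of (3.11) is at most the first. This gives (ii).

Assume (ii) and fix $m$. Choose $n\ge\max_{i\le m}n_i$ so large that $\kappa_i^2:=n/(Kc_i)\ge9$ for $i\le m$. Apply Proposition 3.3(i), taking $f_i=0$ for $i>m$. We obtain
$$n\ge\frac n{8K}\Big(\sum_{i\le m}c_i^{-2}\Big)^{1/2}.$$
Hence $\sum_{i\le m}c_i^{-2}\le64K^2$ for every $m$. □

*Remark 3.7.* (i) By Theorem 3.6, the choice $c_i=\sqrt i\,\log(i+1)$ is attainable, whereas $c_i=\sqrt{i\log(i+1)}$ is not.

(ii) Theorem 3.5 covers the problem of [18, Theorem 3.1]. It needs no AKTT condition, but it uses a different algorithm and requires the bound $R$. Its rates concern the functions $f_i$. We claim no rate for general nonexpansive mappings $T_i$.

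(iii) Only evaluations are counted. Each step of Algorithm A also uses $O(m)$ distance computations and geodesic combinations. The constants have not been optimized.

(iv) Several ingredients have known antecedents. The combination of enclosing balls in (S1) and (3.1) is in the spirit of geometric descent [8], and adaptive Halpern parameters appear in [13]. The points $x$ and $b_j$ are weighted inductive means [20]. The bracket in (3.6) is twice a quasi-inner product of Berg and Nikolaev [7]. The ingredients which we believe to be new are the rule (3.2) and the potential $V$.

## 4. Applications

### 4.1. Convex Feasibility and Fixed Point Problems

Applying Theorem 3.5 to indicator functions gives the following result.

**Theorem 4.1.** *Let $\{C_i\}$ be closed convex subsets of a complete CAT(0) space with a common point in $B(u,R)$, and let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$. A deterministic method produces $x_n$ after at most $n$ projections, such that*
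$$d(x_n,C_i)\le KR\Big(\frac1{\sqrt n}+\frac1{\pi_in}\Big),\qquad\forall i,n\in\mathbb N,$$
*with an absolute constant $K$. The sequence converges strongly to the projection of $u$ onto $\bigcap_iC_i$.*

For example, let $\pi_i$ be proportional to $1/(i\log^2(i+1))$. Then $x_n$ is within $O(R/\sqrt n)$ of every set $C_i$ with $i\log^2(i+1)\le\sqrt n$. By Proposition 3.3(ii), no deterministic method can guarantee a better order even for two sets.

Theorem 3.1 also gives rates for nonexpansive mappings with individual error bounds. No regularity of the intersection is needed.

**Theorem 4.2.** *Let $T_1,\dots,T_m$ be nonexpansive mappings on a complete CAT(0) space $X$ with a common fixed point in $B(u,R)$. Suppose that, for a known $L\ge1$,*
$$d(x,F(T_j))\le L\,d(x,T_jx),\qquad\forall x\in X,\ 1\le j\le m.$$
*For $\kappa=R/\varepsilon\ge1$, a deterministic method finds a point within distance $\varepsilon$ of every $F(T_j)$ with $O(m\kappa+L^2\kappa^2)$ evaluations.*

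*Proof.* Let $\Omega=\bigcap_jF(T_j)$. The set $D_j=\{x:d(x,F(T_j))\le\varepsilon/2\}$ is convex. Accept $z$ if $d(z,T_jz)\le\varepsilon/(2L)$, and otherwise return the cut of Lemma 2.2(ii). This is an $\eta$-test for $D_j$ with $\eta=\varepsilon^2/(16L^2)$. Apply Theorem 3.1 with tolerances $\varepsilon/2$. □

The mappings in [18, Example 4.1] are contractions with constant at most $1/2$, so they satisfy this error bound with $L=2$.

### 4.2. Constrained Minimization Problems

For a Lipschitz objective, we can drop the assumption that an unconstrained minimizer is feasible, at the price of a logarithmic factor.

**Theorem 4.3.** *Let $f$ be a convex $L$-Lipschitz function on a complete CAT(0) space, where $L>0$ is known, and let $C_1,\dots,C_m$ be closed convex sets. Suppose that $f$ attains its minimum over $\bigcap_jC_j$ at a point $p\in B(u,R)$. For $\kappa=R/\varepsilon\ge1$, a deterministic method finds $x$ such that*
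$$f(x)\le f(p)+4L\varepsilon,\qquad\max_jd(x,C_j)\le2\varepsilon.$$
*It uses the value $f(u)$ and a total of $O\big((m\kappa+\kappa^2)\log(2\kappa)\big)$ projections and evaluations of $g=(\varepsilon/L)f$.*

*Proof.* The function $g$ is $\varepsilon$-Lipschitz, so $\hat g\ge g-\varepsilon^2/4$. Put
$$v_l=g(u)-\varepsilon R+l\varepsilon^2,\qquad0\le l\le\lceil2\kappa\rceil.$$
Then $v_0\le g(p)\le v_{\lceil2\kappa\rceil}$.

For a given $l$, run Algorithm A with $\Omega=\{g\le v_l\}\cap\bigcap_jC_j$, with $\eta=\varepsilon^2$ and tolerances $\varepsilon$, for the sets
$$\{x:d(x,C_j)\le\varepsilon\}\quad(1\le j\le m)\qquad\text{and}\qquad\{\hat g\le v_l+\varepsilon^2\}.$$
The tests come from Lemma 2.2(i). By Theorem 3.1, the run costs $O(m\kappa+\kappa^2)$ evaluations and fails only if $v_l<g(p)$. If it succeeds, its output satisfies
$$\max_jd(x,C_j)\le2\varepsilon,\qquad g(x)\le v_l+\tfrac94\varepsilon^2.$$

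The run with the largest $l$ succeeds. Using $O(\log(2\kappa))$ runs, bisection finds an index $l$ whose run succeeds and such that either $l=0$ or the run for $l-1$ fails. In both cases $v_l\le g(p)+\varepsilon^2$. Hence $g(x)\le g(p)+4\varepsilon^2$, as required. □

## References

[1] Aoyama, K., Kimura, Y., Takahashi, W., Toyoda, M.: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350–2360 (2007)

[2] Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Stochastic bias-reduced gradient methods. Adv. Neural Inf. Process. Syst. **34** (2021)

[3] Bačák, M.: The proximal point algorithm in metric spaces. Isr. J. Math. **194**, 689–701 (2013)

[4] Bačák, M.: Computing medians and means in Hadamard spaces. SIAM J. Optim. **24**, 1542–1566 (2014)

[5] Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)

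[6] Bačák, M., Searston, I., Sims, B.: Alternating projections in CAT(0) spaces. J. Math. Anal. Appl. **385**, 599–607 (2012)

[7] Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**, 195–218 (2008)

[8] Bubeck, S., Lee, Y.T., Singh, M.: A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187 (2015)

[9] Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021)

[10] Criscitiello, C., Boumal, N.: Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In: Conference on Learning Theory (2022)

[11] Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)

[12] Hamilton, L., Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. Adv. Neural Inf. Process. Syst. **34** (2021)

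[13] He, S., Xu, H.K., Dong, Q.L., Mei, N.: Convergence analysis of the Halpern iteration with adaptive anchoring parameters. Math. Comput. **93**, 327–345 (2024)

[14] Leuştean, L., Pinto, P.: Rates of asymptotic regularity for the alternating Halpern–Mann iteration. arXiv:2206.02226 (2022)

[15] Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Fr. Inf. Rech. Opér. **4**, 154–158 (1970)

[16] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[17] Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)

[18] Phuengrattana, W., Onjai-uea, N., Cholamjiak, P.: Modified proximal point algorithms for solving constrained minimization and fixed point problems in complete CAT(0) spaces. Mediterr. J. Math. **15**, 97 (2018)

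[19] Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)

[20] Sturm, K.-T.: Probability measures on metric spaces of nonpositive curvature. Contemp. Math. **338**, 357–390 (2003)

[21] Suparatulatorn, R., Cholamjiak, P., Suantai, S.: On solving the minimization problem and the fixed-point problem for nonexpansive mappings in CAT(0) spaces. Optim. Methods Softw. **32**, 182–192 (2017)

[22] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
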